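\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=2cm]{geometry}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\eff}{eff}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}_J}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}
\begin{center}
\Large\textbf{Optimal Design for the Mean Ability in Repeated Testing with
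Binary and Count Responses under the Exact Likelihood}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study locally optimal designs for repeated testing with Rasch items or
Poisson counts and jointly normal abilities with known covariance. We prove
that the exact Fisher information lies between two explicit matrices which are
concave in the design. The lower one is the information of a linear mixed
model, averaged over the abilities. The upper one has one more unit of test
information per time point. This holds for every covariance matrix and any
numbers of items and time points. The lower matrix is also accurate up to the
factor $1+\sigma^2/4$ if the variances of the abilities are at most $\sigma^2$.
An equivalence theorem for the bounds gives efficiency guarantees under the
exact likelihood. For Rasch items with freely chosen difficulties, and for
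fixed $\sigma$ and a fixed number of time points, any assignment of nonadaptive
tests with $I$ items on average is dominated by one common test with
$O(\sqrt{\log I})$ more items, uniformly in the covariance and the growth
curve. For adaptive Rasch tests, the linear mixed model with error variance
$4$ gives an upper bound, which is attained with $\log I+O(1)$ additional
items per time point.

Keywords: D-optimal design; generalized linear mixed model; Rasch model;
growth curve; Brascamp--Lieb inequality

MSC classification: Primary: 62K05; Secondary: 62J12, 62L05, 62P15
\end{abstract}

\section{Introduction}
Studies of retest effects follow a group of subjects through several
administrations of an ability test. The planner has to decide how many items,
and which ones, to present on each occasion. \citet{FHS} treated the allocation
of items for metric scores. In their linear mixed model, the information for
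the mean growth curve is an explicit concave function of the numbers of items.
Concavity leads to an equivalence theorem. It also explains why nothing is
gained by giving different approximate designs to different subjects
\citep{Schmelter}.

The items of an ability test, however, are usually solved or not solved, or
they produce counts. The model is then a generalized linear mixed model. Its
Fisher information is a sum over all response patterns of ratios of integrals,
and the concavity argument is no longer available. Designs are therefore
commonly based on quasi-likelihood approximations \citep{MM,TTB,NS}.
\citet{WW} compared such designs numerically with designs found by enumerating
the response patterns. They observed high efficiencies in many cases, but
also failures under strong dependence. Expansions of the information are known
for large groups and random effects of fixed dimension \citep{JWB,MBW}, and an
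explicit formula exists for counts with a gamma block effect \citep{SS}. For
normal random effects with arbitrary covariance, we know of no earlier design
theory with nonasymptotic guarantees under the exact likelihood.

The aim of this article is to provide such a theory for the logit and the
Poisson log-linear model. After specifying the model in
Section~\ref{sec:model}, we state the main result in Section~\ref{sec:info}.
It encloses the exact information between two concave functions of the design,
which differ by one unit of test information per time point. No condition on
the covariance or the dimension is needed, and less than half a unit would not
suffice. Section~\ref{sec:design} contains the consequences for locally optimal
designs. We first derive an equivalence theorem for the bounds and a guarantee
for the true efficiency. For Rasch items with freely chosen difficulties, we
then obtain by convex optimization a single test with at most $I$ items whose
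efficiency is $1-O(\sqrt{\log I}/I)$, where the constant depends only on the
number of time points and a bound on the variances. The comparison is with
all nonadaptive designs, including those which give different tests to
different subjects. For adaptive Rasch tests we show that the information
matrix of \citet{FHS} is the correct one up to logarithmically many items.
Section~\ref{sec:discussion} discusses the limitations. The longer proofs are
collected in the Appendix.

Our lower bound on the information is a direct application of the inequality
of \citet{BL}. The new part is the reverse inequality. Its proof starts from a
variational bound of the type used by \citet{BBN}, which is related to the
weighted van Trees inequality of \citet{GL}. We choose the vector field in this
bound so that its derivative is paid for by the additional unit of information.
This step uses the self-concordance property studied by \citet{Bach} and an
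estimate for Hadamard squares familiar from the volumetric barrier of
\citet{Vaidya}.

\section{Model Specifications}
\label{sec:model}
Independent subjects are tested at $J$ time points, and all information
matrices are given per subject. The abilities of a subject form the vector
\[
\bm\theta=\bm\mu(\bm\beta)+\bm\gamma,\qquad \bm\gamma\sim N(\mathbf 0,\bS).
\]
The growth curve $\bm\mu(\bm\beta)$ has $p$ parameters, and its $J\times p$
Jacobian $\bA$ is assumed to have rank $p$. All results are local, i.e.\
$\bm\mu$ and $\bA$ are evaluated at a given $\bm\beta$. The matrix $\bS$ is
nonnegative definite and may be singular. It is taken as known, except in
Subsection~\ref{sec:unknown}. By $\sigma^2>0$ we denote an upper bound for its
diagonal entries. Inequalities between symmetric matrices refer to the Loewner
order.

Given $\bm\theta$, the responses are independent and of one of two types.
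\begin{itemize}
\item \emph{Binary responses (Rasch model).} An item of difficulty $b$,
presented at time point $j$, is solved with probability
$1/(1+e^{b-\theta_j})$. Its information on $\theta_j$ is
$\lambda(\theta_j-b)$, where $\lambda(t)=1/(2+2\cosh t)$. The difficulties
are chosen from a nonempty closed set $\mathcal B\subseteq\mathbb R$.
\item \emph{Counts (Rasch Poisson counts model).} Testing for a time $x\ge0$
at time point $j$ yields a Poisson count with mean $xe^{\theta_j}$. Here we put
$\lambda(t)=e^t$ and $\mathcal B=\{0\}$, and the testing time takes the role
of the number of items.
\end{itemize}

An \emph{approximate design} $\xi=(\xi_1,\ldots,\xi_J)$ consists of finite
measures on $\mathcal B$. Their masses are denoted by $I_j$, and $\sum_j I_j$
is the size of $\xi$. The test information is
\[
H_j(t)=\int\lambda(t-b)\,\xi_j(db),\qquad
\bH=\diag\bigl(H_1(\theta_1),\ldots,H_J(\theta_J)\bigr).
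\]
Note that $\bH$ is random. For both types of responses we have
\begin{equation}\label{eq:sc}
|H_j'|\le H_j .
\end{equation}

A \emph{fixed test} is a design which can be administered. For binary responses
this means that each $\xi_j$ is a sum of unit point masses. For counts, every
approximate design is a fixed test. A \emph{population design} $\pi$ assigns
finitely many fixed tests $\xi^{(k)}$ to proportions $\pi_k$ of the subjects.
Its size is that of the average design $\bar\xi=\sum_k\pi_k\xi^{(k)}$.

For binary responses we also consider \emph{adaptive tests}. These have a
bounded number of items. The choice of the next item and the decision to stop
may depend on the previous answers and on an independent, recorded
randomization. In this case $H_j$ is formed from the items actually presented.

We write $\bM(\xi)$ for the exact Fisher information for $\bm\beta$ in the
marginal distribution of the responses to a test $\xi$. For a population
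design, $\bM(\pi)=\sum_k\pi_k\bM(\xi^{(k)})$.

\section{Information Matrices}
\label{sec:info}
\subsection{Metric Responses}
For a nonnegative diagonal matrix $\bD=\diag(D_j)$ let
\[
\bW(\bD)=\bD^{1/2}\bigl(\bI+\bD^{1/2}\bS\bD^{1/2}\bigr)^{-1}\bD^{1/2},
\]
which equals $(\bD^{-1}+\bS)^{-1}$ if $\bD$ is nonsingular. For metric scores
with error variance $\sigma_\varepsilon^2$, the information found by
\citet{FHS} is $\bA\T\bW(\diag(I_j)/\sigma_\varepsilon^2)\bA$. We need some
elementary properties of $\bW$. Fix a $J\times J$ matrix $\bZ$ with
$\bZ\bZ\T=\bS$ and put
\[
\bK(\bD)=\bI+\bZ\T\bD\bZ,\qquad \bC(\bD)=\bZ\bK(\bD)^{-1}\bZ\T,\qquad
\bR(\bD)=(\bI+\bS\bD)^{-1}.
\]

\begin{lemma}\label{lem:W}
(a) For $c\in\mathbb R^J$,
\begin{equation}\label{eq:min}
c\T\bW(\bD)c=\min_{w}\bigl\{(c-\bZ w)\T\bD(c-\bZ w)+|w|^2\bigr\}
=c\T\bigl(\bD-\bD\bC(\bD)\bD\bigr)c .
\end{equation}
The minimizer $w$ and the residual $r=c-\bZ w$ satisfy $w=\bZ\T\bD r$ and
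$r=\bR(\bD)c$.

(b) $\bW$ is increasing and concave, $\bW(t\bD)\ge t\bW(\bD)$ for
$0\le t\le1$, and
\begin{equation}\label{eq:tangent}
\bW(\widetilde\bD)\le\bW(\bD)+\bR(\bD)\T(\widetilde\bD-\bD)\bR(\bD).
\end{equation}
The last term is the derivative at $\bD$ in the direction $\widetilde\bD-\bD$.

(c) Let $\bD$ be random, with a nonrandom set of positive entries. Then
$\E\bW(\bD)\ge\bW(\diag(h_j))$, where $h_j=1/\E(1/D_j)$ on this set and
$h_j=0$ otherwise.
\end{lemma}

\begin{proof}
Part (a) follows from the normal equations and the Woodbury formula.
By~\eqref{eq:min}, $c\T\bW c$ is a minimum of increasing affine functions of
$\bD$, with a unique minimizer, and it vanishes at $\bD=\mathbf0$. This gives
(b). On the coordinates with $D_j>0$ we have $\bW(\bD)=(\bD^{-1}+\bS)^{-1}$,
formed with the corresponding submatrices, and the other entries vanish. Hence
(c) follows from the convexity of matrix inversion.
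\end{proof}

\subsection{Binary and Count Responses}
For $s\ge0$ define
\[
\bL_s(\xi)=\bA\T\,\E\bigl[\bW(\bH+s\bI)\bigr]\,\bA .
\]
For an approximate design the expectation is over $\bm\gamma$ only, and no
response patterns occur. Since $\bH$ is linear in $\xi$, the matrix
$\bL_s(\xi)$ is concave in $\xi$. The integrand of $\bL_0$ is the working
information of penalized quasi-likelihood \citep{BC}, evaluated at the true
abilities.

\begin{theorem}\label{thm:main}
For every $J$, every $\bS$ and every fixed or adaptive test $\xi$,
\begin{align}
\bL_0(\xi)\le\bM(\xi)&\le\bL_1(\xi),\label{eq:add}\\
\bM(\xi)&\le(1+\sigma^2/4)\,\bL_0(\xi),\label{eq:mult}\\
\bM(\xi)&\le\bA\T\bW(\E\bH)\bA .\label{eq:vt}
\end{align}
For counts, \eqref{eq:add} becomes false if $\bL_1$ is replaced by $\bL_s$ with
$s<1/2$.
\end{theorem}

Inequality~\eqref{eq:vt} is a form of the van Trees inequality and is included
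for later use. The additional unit of information in~\eqref{eq:add} corresponds
to one expected count, or to four perfectly targeted Rasch items. It does not
grow with the variances, the correlations or the length of the test.

The proof in the Appendix shows that \eqref{eq:add} and \eqref{eq:mult} even
hold for the observed information of each single response pattern, if the
expectation in $\bL_s$ is taken given the responses. Moreover, the time
structure plays no role. Any Bernoulli logit or Poisson log-linear model with
normal random effects, nested or crossed, is covered by regarding the whole
data set as one subject and each observation as one time point. Then $\bS$ is
the covariance matrix of the linear predictor.

\section{Optimal Designs}
\label{sec:design}
Let $\Xi_I$ be the set of approximate designs of size at most $I$. We measure a
fixed test $\xi\in\Xi_I$, given to all subjects, by its $D$-efficiency
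\[
\eff(\xi)=\frac{\det(\bM(\xi))^{1/p}}{\sup_\pi\det(\bM(\pi))^{1/p}},
\]
where $\pi$ ranges over all population designs of size at most $I$. Both
numerator and denominator refer to the exact information. The competitors may
vary the items, the time points and the test length between subjects.

\subsection{Equivalence Theorem}
Let $s\ge0$, and let $\xi\in\Xi_I$ be such that $\bL_s(\xi)$ is nonsingular.
Denote by $\psi_j$ the $j$th diagonal entry of the random matrix
\[
\bR(\bH+s\bI)\,\bA\,\bL_s(\xi)^{-1}\bA\T\,\bR(\bH+s\bI)\T .
\]
This is the counterpart of the sensitivity in Theorem~1 of \citet{FHS}. Put
\[
d_j(b)=\E\bigl[\lambda(\theta_j-b)\psi_j\bigr],\qquad
\Delta_s(\xi)=I\sup_{j,\,b\in\mathcal B}d_j(b)-\sum_{j=1}^J\int d_j\,d\xi_j\ \ge0 .
\]

\begin{theorem}\label{thm:equiv}
(a) The design $\xi$ maximizes $\det\bL_s$ on $\Xi_I$ if and only if
$\Delta_s(\xi)=0$.

(b) If $\xi$ is a fixed test and $s=0$, then
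\[
\eff(\xi)\ge\max\left\{\frac{4}{4+\sigma^2}\cdot\frac{p}{p+\Delta_0(\xi)},\
\frac{p}{p+\Delta_0(\xi)+\sum_j\E\psi_j}\right\}.
\]
\end{theorem}

Part (b) applies to any candidate test, however it was found. It requires only
normal expectations of explicit matrices. As no rounding is needed for counts,
we obtain the following.

\begin{corollary}
For counts, a design which maximizes the concave function $\log\det\bL_0$ on
$\Xi_I$ has efficiency at least $4/(4+\sigma^2)$, for all $I>0$, $J$, $\bA$
and $\bS$.
\end{corollary}

The guarantee is $80\%$ for $\sigma=1$ and exceeds $94\%$ for $\sigma=1/2$.

\subsection{One Test for All Subjects}
By Theorem~\ref{thm:main} and concavity, every population design satisfies
\begin{equation}\label{eq:pop}
\bM(\pi)\le\bL_1(\bar\xi)\qquad\text{and}\qquad
\bM(\pi)\le(1+\sigma^2/4)\bL_0(\bar\xi).
\end{equation}
We now supply the additional unit in $\bL_1$ by real items. In the Rasch model
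$\int\lambda=1$, so items spread with a density of one per logit give about
one unit of information over the range they cover. A short range turns out to
be sufficient. We call a fixed test \emph{symmetric} if each $\xi_j$ is
symmetric about $\mu_j$.

\begin{theorem}\label{thm:dom}
(a) Consider binary responses with $\mathcal B=\mathbb R$, and let
\[
m=9+16\sigma^2+4\sigma\sqrt{2\log(40J(I+12))}.
\]
For every $\xi\in\Xi_I$ there is a symmetric fixed test $\tilde\xi$ with at
most $I_j+m$ items at time point $j$, $j=1,\ldots,J$, such that
\[
\bM(\tilde\xi)\ge\bL_1(\xi).
\]
The same test works for all $\bA$ and all $\bS$ with diagonal entries at most
$\sigma^2$.

(b) For counts the statement holds, apart from symmetry, with an additional
testing time $m=\exp(O(\sqrt{\log I}))$ as $I\to\infty$. The implied constant
depends only on $J$, $\sigma$ and $\bm\mu$.
\end{theorem}

The construction in (a) is explicit. One symmetrizes $\xi_j$, adds two items
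per logit on an interval around $\mu_j$, and takes quantiles.

\begin{corollary}\label{cor:dom}
In the situations of Theorem~\ref{thm:dom} the following holds.

(a) For every population design $\pi$ of size at most $I$ there is a single
fixed test $\tilde\xi$ of size at most $I+Jm$ with
$\bM(\tilde\xi)\ge\bM(\pi)$.

(b) Let $t=1-Jm/I>0$, and let $\xi^*$ maximize $\det\bL_1$ on $\Xi_I$. The test
which Theorem~\ref{thm:dom} associates with $t\xi^*$ has size at most $I$ and
efficiency at least $1-Jm/I$.
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm:dom} to $\bar\xi$ and use~\eqref{eq:pop}. In (b),
the information of the test is at least $\bL_1(t\xi^*)\ge t\bL_1(\xi^*)$ by
Lemma~\ref{lem:W}(b), while $\det\bM(\pi)\le\det\bL_1(\xi^*)$
by~\eqref{eq:pop}.
\end{proof}

A maximizer $\xi^*$ exists, since $\Xi_I$ is compact and $\bL_1$ is continuous
under vague convergence. It is characterized by Theorem~\ref{thm:equiv}(a). The
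proof of Corollary~\ref{cor:dom}(b) applies to every continuous, increasing and
positively homogeneous criterion, for example to the $A$- and the
$E$-criterion. Thus, up to $m$ items per time point, the design problem for the
exact likelihood is a convex problem, and one test for all subjects is enough.

\subsection{Adaptive Tests}
In this subsection the responses are binary and $\mathcal B=\mathbb R$. Let
\[
\bG(I_1,\ldots,I_J)=\bA\T\bW\bigl(\diag(I_j)/4\bigr)\bA
\]
be the information of \citet{FHS} for $\sigma_\varepsilon^2=4$.

Fixed tests cannot attain this matrix in general. As an illustration take their
ratio model $\bA=(0\ \,1)\T$ with $\gamma_1=\gamma_2$ of variance $\sigma^2$.
Choose $\bZ w=(1/2\ \,1/2)\T$ in~\eqref{eq:min}. Since
$\E\lambda(\gamma_1-b)$ is maximal at $b=0$, inequality~\eqref{eq:vt} gives
\[
\bM(\pi)\le \tfrac I4\E\lambda(\gamma_1)+\tfrac1{4\sigma^2}
\]
for every population design of size $I$, whereas $\bG(I/2,I/2)\ge I/16$. The
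limiting ratio is at most $4\E\lambda(\gamma_1)$, which is less than one and
tends to zero as $\sigma\to\infty$.

This gap can be closed by the following \emph{staircase}. Put
\begin{equation}\label{eq:rec}
u_1=e^{\sigma^2/2}-1,\qquad u_{i+1}=\sqrt{1+2u_i}-1,\qquad
\delta_i=\tfrac12\log(1+2u_i).
\end{equation}
At time point $j$ start with difficulty $\mu_j$. After the $i$th item raise
the difficulty by $\delta_i$ if the item was solved, and lower it by $\delta_i$
otherwise. This is a Robbins--Monro scheme with precomputed steps, in the
spirit of \citet{Joseph}; see \citet{CY} for related schemes in adaptive testing.

\begin{theorem}\label{thm:adapt}
(a) Every adaptive test $\xi$ with expected numbers of items $I_1,\ldots,I_J$
satisfies $\bM(\xi)\le\bG(I_1,\ldots,I_J)$.

(b) Let $I_1,\ldots,I_J\ge0$ be real numbers. There is a test $\xi$ with
$\bM(\xi)\ge\bG(I_1,\ldots,I_J)$ which consists of a staircase with at most
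\[
I_j+\log(1+I_j)+2\log_2\max(1,\sigma)+6
\]
items at each time point with $I_j>0$. It works for all $\bA$ and all $\bS$
with diagonal entries at most $\sigma^2$.

(c) Let $J=p=1$ and let $\bS=\sigma^2$ be fixed. An adaptive test with $n$
items and $\bM(\xi)\ge\bG(I)$ must have $n\ge I+(1-o(1))\log I$ as
$I\to\infty$.
\end{theorem}

Hence the optimal allocations of \citet{FHS} for $\sigma_\varepsilon^2=4$,
scaled down as in Corollary~\ref{cor:dom} and administered as staircases, have
efficiency $1-O(\log I/I)$ among all adaptive Rasch tests with $I$ items on
average, for fixed $J$ and $\sigma$. The logarithmic term corresponds to the
logarithmic cost of stochastic approximation found by \citet{LR}.
Theorem~\ref{thm:main} allows us to pass from a single time point to arbitrary
correlations without further loss.

\subsection{Unknown Covariance}
\label{sec:unknown}
If $\bS$ depends smoothly on unknown parameters, the information for
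$\bm\beta$ is a Schur complement and can only decrease. For symmetric fixed
Rasch tests and for staircases it does not decrease. To see this, let $y^*$
arise from the response pattern $y$ by reflecting the difficulties about the
$\mu_j$ and reversing all answers. With the test held fixed, the probability of
$y^*$ under $(\bm\mu+h,\bS)$ equals that of $y$ under $(\bm\mu-h,\bS)$. At $h=0$
the map $y\mapsto y^*$ therefore preserves the distribution, changes the sign
of the score for $\bm\beta$, and leaves the score for the covariance parameters
unchanged. So the two scores are uncorrelated. Consequently,
Theorem~\ref{thm:dom}(a), the binary case of Corollary~\ref{cor:dom} and
Theorem~\ref{thm:adapt} remain valid when the covariance parameters are
nuisance parameters.

\section{Discussion}
\label{sec:discussion}
The information formula for metric scores governs binary and count responses as
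well. For adaptive Rasch tests it applies with error variance $4$, up to
logarithmically many items. For fixed tests it has to be averaged over the
abilities, and its error is then at most one unit of information per time
point.

We do not claim that the exact information is concave. The equivalence theorem
characterizes the optima of the bounds, and the exact optimum is approached
with the stated efficiencies. The constant $m$ in Theorem~\ref{thm:dom} covers
the worst case and is too large to be informative for, say, $100$ items at
seven time points with $\sigma=1$. For tests of this size
Theorem~\ref{thm:equiv}(b) should be used. We do not know whether the factor
$\sqrt{\log I}$ is necessary, nor which number between $1/2$ and $1$ is the best
constant in~\eqref{eq:add}.

The proofs rely on normal random effects and on the canonical link, so probit
items and guessing parameters are not covered. The designs are also local.
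However, Theorem~\ref{thm:main} holds at every parameter value, so it provides
concave upper and lower bounds for Bayesian and maximin $D$-criteria as well.

\section*{Appendix: Proofs}

\subsection*{Proof of Theorem~\ref{thm:main}}
By the chain rule it suffices to consider $\bA=\bI$. Fix $c\in\mathbb R^J$ and
a response pattern $y$, including the randomization if there is any. Up to a
factor which does not depend on $\bm\theta$, the conditional likelihood is
$\exp(-U(\bm\theta))\le1$, where $U(\bm\theta)=\sum_jU_j(\theta_j)$ and
$U_j''=H_j$. This also holds for adaptive tests, because $y$ determines the
items presented.

Write $\bm\theta=\bm\mu+\bZ z$ with $z$ standard normal. Given $y$, the density
of $z$ is proportional to $e^{-V}$, where
\[
V(z)=\tfrac12|z|^2+U(\bm\mu+\bZ z),\qquad \nabla^2V=\bK(\bH).
\]
Let $\E_y$ and $\Var_y$ refer to this density. It is bounded by a multiple of
the normal density, and all functions below and their derivatives grow at most
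exponentially. This justifies differentiation under the integral and
integration by parts. Differentiating the marginal log-likelihood twice with
respect to $\bm\mu$ in the direction $c$, we find the observed information
\begin{equation}\label{eq:obs}
O_y=\E_y[c\T\bH c]-\Var_y(g),\qquad
g(z)=\sum_jc_jU_j'(\theta_j),\qquad \nabla g=\bZ\T\bH c .
\end{equation}
Its expectation over $y$ is $c\T\bM(\xi)c$. Averaging $\E_y$ over $y$ gives the
unconditional expectation, so it is enough to bound $O_y$.

\emph{Lower bound.} By Theorem~4.1 of \citet{BL}, a density proportional to
$e^{-V}$ with positive definite $\nabla^2V$ satisfies
$\Var(g)\le\E[\nabla g\T(\nabla^2V)^{-1}\nabla g]$ for smooth $g$ of finite
variance. With \eqref{eq:obs} and \eqref{eq:min} this gives
\[
O_y\ge\E_y\bigl[c\T(\bH-\bH\bC(\bH)\bH)c\bigr]=\E_y[c\T\bW(\bH)c].
\]

\emph{A variational upper bound.} For a smooth vector field $w(z)$ with Jacobian
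$\nabla w$, let $\mathcal Tw=w\T\nabla V-\operatorname{div}w$. Integration by
parts gives $\E_y[f\,\mathcal Tw]=\E_y[w\T\nabla f]$, and in particular
$\E_y\mathcal Tw=0$. Direct differentiation shows that
\[
w\T\nabla(\mathcal Tw)=w\T(\nabla^2V)w+\tr\bigl((\nabla w)^2\bigr)
+\mathcal T\bigl((\nabla w)w\bigr).
\]
Taking $f=\mathcal Tw$ we obtain
$\E_y(\mathcal Tw)^2=\E_y[w\T\bK(\bH)w+\tr((\nabla w)^2)]$. Now insert
$\Var_y(g)\ge2\E_y[g\,\mathcal Tw]-\E_y(\mathcal Tw)^2$ in~\eqref{eq:obs}. With
$r=c-\bZ w$ the result is
\begin{equation}\label{eq:var}
O_y\le\E_y\bigl[r\T\bH r+|w|^2+\tr\bigl((\nabla w)^2\bigr)\bigr].
\end{equation}
If $w$ is the constant minimizer in~\eqref{eq:min} for $\bD=\E\bH$, averaging
over $y$ gives~\eqref{eq:vt}.

\emph{Choice of the vector field.} Let $s\in\{0,1\}$ and $\bD=\bH+s\bI$. For each
$z$, let $w(z)$ be the minimizer in~\eqref{eq:min}. Then
\begin{equation}\label{eq:gain}
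r\T\bH r+|w|^2=c\T\bW(\bD)c-s|r|^2 .
\end{equation}
Differentiating $w=\bZ\T\bD(c-\bZ w)$ with respect to $z$ gives
\[
\nabla w=\bK(\bD)^{-1}\bZ\T\diag(H_j'r_j)\bZ .
\]
Put $\bC=\bC(\bD)$ and $\bP=\bH^{1/2}\bC\bH^{1/2}$. By \eqref{eq:sc} and
$2|r_jr_k|\le r_j^2+r_k^2$,
\begin{equation}\label{eq:trace}
\tr\bigl((\nabla w)^2\bigr)=\sum_{j,k}C_{jk}^2H_j'H_k'r_jr_k
\le\sum_{j,k}P_{jk}^2|r_jr_k|\le\sum_j(\bP^2)_{jj}\,r_j^2 .
\end{equation}
Since $\bK(\bD)\ge\bZ\T\bH\bZ$, we have $\mathbf0\le\bP\le\bI$. So the right hand
side of~\eqref{eq:trace} is at most $|r|^2$. For $s=1$ this cancels against the
last term of~\eqref{eq:gain}, and \eqref{eq:var} becomes
\[
O_y\le\E_y[c\T\bW(\bH+\bI)c].
\]
This completes the proof of~\eqref{eq:add}.

For $s=0$ write $\bK=\bK(\bH)$. Because $(k-1)/k^2\le1/4$ for all $k\ge1$,
\[
\bC\bH\bC=\bZ\bK^{-1}(\bK-\bI)\bK^{-1}\bZ\T\le\tfrac14\bS .
\]
Hence $(\bP^2)_{jj}=H_j(\bC\bH\bC)_{jj}\le H_j\sigma^2/4$. The right hand side
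of~\eqref{eq:trace} is then at most
$(\sigma^2/4)\,r\T\bH r\le(\sigma^2/4)\,c\T\bW(\bH)c$, and \eqref{eq:mult}
follows from \eqref{eq:var} and \eqref{eq:gain}.

\emph{Necessity of half a unit.} Consider counts with $J=1$, $\mu=0$, $\bS=1$
and testing time $x$, so that $H=xe^\theta$. Here $\bW(D)=1-1/(1+D)$, and
differentiating the normal density shows that $O_y=1-\Var_y(\theta)$. Therefore
\[
\bL_s-\bL_0\le s\,x^{-2}\E e^{-2\theta},\qquad \bM-\bL_0=\E F_Y,\qquad
F_y=\E_y[1/V'']-\Var_y(\theta),
\]
where $V(t)=t^2/2+xe^t-yt$. By the lower bound, $F_y\ge0$. Let $x\to\infty$,
with the counts taken from one Poisson process of rate $e^\theta$, so that
$Y/x\to e^\theta$ almost surely. The derivatives $V_k$, $k\ge2$, of $V$ at its
minimum then satisfy $V_k\sim xe^\theta$. Laplace's expansion gives, up to terms
of order $o(x^{-2})$,
\[
\Var_Y(\theta)=\frac1{V_2}+\frac{V_3^2}{V_2^4}-\frac{V_4}{2V_2^3},\qquad
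\E_Y\Bigl[\frac1{V''}\Bigr]=\frac1{V_2}+\frac{3V_3^2}{2V_2^4}-\frac{V_4}{2V_2^3}.
\]
Thus $x^2F_Y\to e^{-2\theta}/2$ almost surely. By Fatou's lemma,
$\liminf x^2(\bM-\bL_0)\ge\frac12\E e^{-2\theta}$. So $\bM\le\bL_s$ for all $x$
forces $s\ge1/2$. \qed

\subsection*{Proof of Theorem~\ref{thm:equiv}}
The minimizer in~\eqref{eq:min} satisfies $|w|^2\le c\T\bD c$. Hence $\psi_j$
grows at most exponentially in $\bm\theta$, and all expectations are finite.
By Lemma~\ref{lem:W}(b) and monotone convergence of the difference quotients,
the derivative of the concave function $\log\det\bL_s$ at $\xi$ in the direction
of $\eta\in\Xi_I$ is $\sum_j\int d_j\,d(\eta_j-\xi_j)$. Its supremum over $\eta$
is $\Delta_s(\xi)$, which proves (a).

For (b), apply~\eqref{eq:tangent} with $\bD$ equal to the test information of
$\xi$ and $\widetilde\bD$ equal to that of $\bar\xi$ plus $t\bI$, where
$t\in\{0,1\}$. This gives
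\[
\tr\bigl(\bL_0(\xi)^{-1}\bL_t(\bar\xi)\bigr)\le p+\Delta_0(\xi)+t\sum_j\E\psi_j .
\]
From $\bM(\xi)\ge\bL_0(\xi)$ and the inequality between the geometric and the
arithmetic mean,
\[
\left(\frac{\det\bM(\pi)}{\det\bM(\xi)}\right)^{1/p}
\le\frac1p\tr\bigl(\bL_0(\xi)^{-1}\bM(\pi)\bigr).
\]
The two inequalities in~\eqref{eq:pop} now yield the two bounds. \qed

\subsection*{Proof of Theorem~\ref{thm:dom}}
Finitely many items cannot supply one unit of information at all abilities.
The next lemma shows that a surplus near the mean outweighs the deficit in the
tails, uniformly in $\bS$.

\begin{lemma}\label{lem:tail}
Let $\xi$ and $\tilde\xi$ be designs with test information $H_j$ and
$\widetilde H_j$. Let $\Lambda\ge1$, $\ell=\sqrt{2\log(160J\Lambda)}$ and
$u=4\sigma^2+\sigma\ell$. Suppose that, for all $j$,
\[
\widetilde H_j(\mu_j)\le\Lambda,\qquad
\widetilde H_j\ge H_j-\tfrac14\ \text{ on }\mathbb R,\qquad
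\widetilde H_j\ge H_j+\tfrac54\ \text{ on }[\mu_j-u,\mu_j+u].
\]
Then $\bL_0(\tilde\xi)\ge\bL_1(\xi)$.
\end{lemma}

\begin{proof}
Fix $c$ and put $\Gamma=\max_j|\gamma_j|$. Let
$\bD=\diag(\widetilde H_j(\theta_j))$ and
$\bD_0=\diag(\widetilde H_j(\mu_j))$, with residuals $r=\bR(\bD)c$ and
$r_0=\bR(\bD_0)c$. By~\eqref{eq:tangent},
\begin{equation}\label{eq:loss}
c\T\bigl(\bW(\bH+\bI)-\bW(\bD)\bigr)c\le
|r|^2\bigl(\tfrac54\,1_{\{\Gamma>u\}}-\tfrac14\,1_{\{\Gamma\le u\}}\bigr).
\end{equation}

We compare $|r|^2$ with the constant $\kappa=r_0\T\bD_0r_0$. From
\eqref{eq:sc} we have $e^{-\Gamma}\bD_0\le\bD\le e^\Gamma\bD_0$. As
$\bR(\bD)\bS=\bC(\bD)$, the residuals are related by
$r=r_0+\bC(\bD)(\bD_0-\bD)r_0$. With $\bP=\bD^{1/2}\bC(\bD)\bD^{1/2}$ this reads
\[
\bD^{1/2}r=(\bI-\bP)\bD^{1/2}r_0+\bP\bD^{-1/2}\bD_0r_0 .
\]
Since $\mathbf0\le\bP\le\bI$, it follows that $r\T\bD r\le4e^\Gamma\kappa$.
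Interchanging $\bD$ and $\bD_0$ gives $\kappa\le4e^\Gamma r\T\bD r$. The diagonal
entries of $\bD$ lie between $e^{-\Gamma}$ and $\Lambda e^\Gamma$, and so
\[
\frac{\kappa}{4\Lambda}e^{-2\Gamma}\le|r|^2\le4\kappa e^{2\Gamma}.
\]
The expectation of~\eqref{eq:loss} is therefore nonpositive if
\begin{equation}\label{eq:tails}
80\Lambda\,\E\bigl[e^{2\Gamma}1_{\{\Gamma>u\}}\bigr]\le
\E\bigl[e^{-2\Gamma}1_{\{\Gamma\le u\}}\bigr].
\end{equation}

Let $X$ be standard normal, and recall that
$\mathrm P(X>t)\le\frac12e^{-t^2/2}$ for $t\ge0$. We have
$\mathrm P(\Gamma>\sigma\ell)\le Je^{-\ell^2/2}\le1/2$, so the right hand side
of~\eqref{eq:tails} is at least $\frac12e^{-2\sigma\ell}$. On the other hand,
\begin{align*}
\E\bigl[e^{2\Gamma}1_{\{\Gamma>u\}}\bigr]
&\le J\E\bigl[e^{2\sigma|X|}1_{\{\sigma|X|>u\}}\bigr]
=2Je^{2\sigma^2}\mathrm P(X>\ell+2\sigma)\\
&\le Je^{-\ell^2/2-2\sigma\ell}=\frac{e^{-2\sigma\ell}}{160\Lambda}.
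\end{align*}
This proves~\eqref{eq:tails}.
\end{proof}

\emph{Part (a).} Reflecting all $\xi_j$ about the $\mu_j$ leaves $\bL_1$
unchanged, because $\lambda$ is even and $\bm\gamma$ is symmetric. By concavity,
averaging $\xi$ with its reflection does not decrease $\bL_1$. We may thus
assume that each $\xi_j$ is symmetric.

Take $\Lambda=(I+12)/4$ and $u$ as in Lemma~\ref{lem:tail}. Add to $\xi_j$
twice the Lebesgue measure on $[\mu_j-u-2,\mu_j+u+2]$. Then add a mass less
than one at $\mu_j$, so that the resulting measure $\eta_j$ has an integer mass
$n_j$. We have $n_j\le I_j+4u+9=I_j+m$. For $k=1,\ldots,n_j$ place one item at
the quantile of $\eta_j$ at mass level $k-1/2$, taking the midpoint if the
quantile is not unique. This defines a symmetric test $\tilde\xi$.

The distribution functions of $\tilde\xi_j$ and $\eta_j$ differ by at most
$1/2$. Integration by parts gives
\[
\Bigl|\widetilde H_j(t)-\int\lambda(t-b)\,\eta_j(db)\Bigr|
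\le\tfrac12\int|\lambda'|=\tfrac14 .
\]
Hence $\widetilde H_j\ge H_j-1/4$ everywhere. For $|t-\mu_j|\le u$ the added
measure contributes at least $2\int_{-2}^2\lambda=2\tanh1>3/2$, so that
$\widetilde H_j(t)\ge H_j(t)+5/4$. Finally,
$\widetilde H_j(\mu_j)\le(I+1)/4+2+1/4\le\Lambda$. Theorem~\ref{thm:main} and
Lemma~\ref{lem:tail} give $\bM(\tilde\xi)\ge\bL_0(\tilde\xi)\ge\bL_1(\xi)$.

\emph{Part (b).} Put $x=I\max_je^{\mu_j}$, $\ell_0=\sqrt{2\log(160J(x+2))}$ and
$v=10\sigma^2+2\sigma\ell_0$. Add the testing time $\frac54e^{v-\mu_j}$ at time
point $j$, which is of the stated order. Then $\widetilde H_j\ge H_j$
everywhere, $\widetilde H_j\ge H_j+5/4$ on $[\mu_j-v,\infty)$, and
$\widetilde H_j(\mu_j)\le\Lambda$ for $\Lambda=(x+2)e^v$. With this $\Lambda$,
\[
u\le4\sigma^2+\sigma\ell_0+\sigma\sqrt{2v}\le5\sigma^2+\sigma\ell_0+v/2=v .
\]
So Lemma~\ref{lem:tail} applies, and we conclude as in (a). \qed

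\subsection*{Proof of Theorem~\ref{thm:adapt}}
Part (a) follows from \eqref{eq:vt} and $\lambda\le1/4$.

\emph{Part (b).} By the lower bound in~\eqref{eq:add} and
Lemma~\ref{lem:W}(c), it suffices to achieve $\E(1/H_j)\le4/I_j$ whenever
$I_j>0$. Fix $j$, let $b_i$ be the $i$th difficulty of the staircase, and put
$x_i=\theta_j-b_i$. Then $x_{i+1}=x_i-\delta_iS_i$, where $S_i=\pm1$ has
conditional mean $\tanh(x_i/2)$. Since $\sinh x\tanh(x/2)=\cosh x-1$,
\[
\E[\cosh x_{i+1}-1]=e^{-\delta_i}\E[\cosh x_i-1]+\cosh\delta_i-1 .
\]
We have $\E[\cosh x_1-1]\le u_1$, and \eqref{eq:rec} gives
$e^{-\delta_i}u_i+\cosh\delta_i-1=u_{i+1}$. By induction,
$\E[\cosh x_i-1]\le u_i$, which means that $\E[1/\lambda(x_i)]\le4+2u_i$.

From~\eqref{eq:rec}, $\log(1+u_{i+1})\le\frac12(\log(1+u_i)+\log2)$. For
$k=\lceil2\log_2\max(1,\sigma)\rceil$ it follows that $1+u_{k+1}\le2\sqrt e$,
and two more steps give $u_{k+3}\le1$. Put $v_i=u_{k+2+i}$. Then $v_1\le1$ and
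$v_i=v_{i+1}+v_{i+1}^2/2$. Therefore
\[
\frac1{v_{i+1}}-\frac1{v_i}\le\frac12,\qquad
\log\frac{v_i}{v_{i+1}}=\log\Bigl(1+\frac{v_{i+1}}2\Bigr)
\ge\frac{v_{i+1}}2-\frac{v_i-v_{i+1}}4 .
\]
Summing these inequalities gives $v_1/v_n\le(n+1)/2$ and
\[
\sum_{i=1}^nv_i\le\frac32+2\log\frac{n+1}2\le2\zeta,\qquad
\zeta=\log(n+1)+0.1 .
\]

Choose $n=\lceil I_j+\log(1+I_j)+2\rceil$ and present $k+2+n$ items, which is
within the stated number. As $n+1\le4(1+I_j)$, we have $n-\zeta\ge I_j$. The
inequality between the harmonic and the arithmetic mean, applied to the last
$n$ items, now yields
\[
\E\frac1{H_j}\le\frac1{n^2}\sum_{i=1}^n(4+2v_i)
\le\frac4n\Bigl(1+\frac\zeta n\Bigr)\le\frac4{n-\zeta}\le\frac4{I_j}.
\]

\emph{Part (c).} By~\eqref{eq:vt}, $\bM(\xi)\ge\bG(I)$ implies
\begin{equation}\label{eq:regret}
I\le4\E H=n-\sum_{i=1}^n\E\tanh^2\bigl((\theta-b_i)/2\bigr).
\end{equation}
Fix $\varepsilon>0$ and put $\rho=(\tanh(\varepsilon)/\varepsilon)^2$. Then
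$\tanh^2(t/2)\ge\frac\rho4\min(t^2,4\varepsilon^2)$ for all $t$.

For $k\in\mathbb Z$ let $\chi_k(t)=\cos(\pi(t-k\varepsilon)/(2\varepsilon))$ if
$|t-k\varepsilon|\le\varepsilon$, and $\chi_k(t)=0$ otherwise. Since
$\sum_k\chi_k^2=1$, the density $\varphi$ of $\theta$ is a mixture of the
densities $\chi_k^2\varphi/a_k$ with weights $a_k=\int\chi_k^2\varphi$. Their
Fisher informations for location, $F_k$, satisfy
\[
F:=\sum_ka_kF_k=4\int\sum_k\bigl((\chi_k\sqrt\varphi)'\bigr)^2
=\frac1{\sigma^2}+\frac{\pi^2}{\varepsilon^2}.
\]
On the support of $\chi_k$, the loss $\min((\theta-b_i)^2,4\varepsilon^2)$ is at
least the squared error of the projection of $b_i$ onto this support. By the van
Trees inequality \citep{GL}, the mean squared error under a smooth prior which
vanishes at the ends of its support is at least the reciprocal of the sum of
the prior information and the mean information of the data. The first $i-1$
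answers carry information at most $(i-1)/4$ on $\theta$. With Jensen's
inequality we obtain
\[
\E\min\bigl((\theta-b_i)^2,4\varepsilon^2\bigr)
\ge\sum_k\frac{a_k}{(i-1)/4+F_k}\ge\frac4{i-1+4F}.
\]
Thus \eqref{eq:regret} gives $I\le n-\rho\log n+O(1)$, with a constant depending
only on $\varepsilon$ and $\sigma$. Since $n\ge I$ and $\rho\to1$ as
$\varepsilon\to0$, the assertion follows. \qed

\end{document}
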